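# All Trade-Offs Between Cost Criteria in Decision Tree Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The expected cost, the worst cost, the moments and the quantiles of a decision tree are all functions of its cost distribution. Saettler, Laber and Cicalese found the optimal trade-off between the first two. We treat all such criteria at once, by characterizing the sets of cost distributions that the randomized trees of a single instance can achieve. Every such set is closed under delaying, mixing and time-sharing. We prove that there is no other constraint: every set with these three properties is realized by some instance, up to an arbitrarily small error. The instance can be a total Boolean function with uniform probabilities and uniform costs. The same function realizes the set for parity trees, linear threshold trees and two-party communication protocols. As applications, we show that the best factor within which one tree can approximate all $L_p$ norms of the cost is exactly 4, and we find the exact trade-off between the worst cost and each $L_p$ norm.

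**Keywords** Decision trees · Multicriteria optimization · Query complexity · Communication complexity

## 1 Introduction

In a decision tree problem, an unknown object must be classified by tests that have to be paid for. An instance $I=(S,C,T,\mathbf p,\mathbf c)$ consists of a finite set $S$ of objects, a partition $C$ of $S$ into classes, a finite set $T$ of tests, positive probabilities $\mathbf p$ on the objects, and positive costs $\mathbf c$ on the tests. Any two objects in different classes are separated by some test.

A decision tree $D$ performs tests adaptively until the class is determined. We write $\mathrm{cost}(D,\omega)$ for what it pays on object $\omega$. A *randomized tree* is a finitely supported distribution over decision trees, so it never errs.

We call an instance *Boolean* if $S$ is a whole cube $\{0,1\}^n$, the classes are given by a function $f:S\to\{0,1\}$, the tests are the variables, and both the costs and the probabilities are uniform.

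A *profile* is the distribution function $F$ of a bounded nonnegative random variable, and $w(F)=\min\{t:F(t)=1\}$. The profile of a randomized tree is
$$F_D(t)=\Pr[\mathrm{cost}(D,\omega)\le t].$$
Its mean is the expected cost of $D$, and $w(F_D)$ is the worst cost $\mathrm{cost}_W(D)$. The *region* of an instance is
$$\mathcal R(I)=\{G \text{ a profile}: G\le F_D\text{ for some randomized tree }D\}.$$
It records which combinations of guarantees on the cost distribution can be met together.

Saettler, Laber and Cicalese [14] proved that some tree is always within a factor $1+\rho$ of the optimal worst cost and within $1/(1-e^{-\rho})$ of the optimal expected cost. They showed this to be tight with instances designed for that pair of criteria. A user may care instead about a second moment, several deadlines, or all of these together. This leads to the question behind all such trade-offs: **which sets of profiles are regions?**

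### 1.1 Our Results

A *schedule* is a tuple $(a_1,\dots,a_m)$ of nonnegative nondecreasing functions on $[0,\infty)$ with $\sum_i a_i(t)=t$. The *race* of profiles $F_1,\dots,F_m$ under this schedule is the profile
$$t\mapsto \max_i F_i(a_i(t)).$$
For example, let $F_1$ have cost 1 or 10 with equal probability, and let $F_2$ always have cost 3. If $F_1$ gets the first unit of time and $F_2$ the rest, the race has cost 1 or 4 with equal probability.

A *mixture* is a finite convex combination. A nonempty set $\mathcal K$ of profiles is *stable* if it contains all mixtures and races of its members, and contains $G$ whenever $G\le F\in\mathcal K$.

To measure approximation, write $F\succeq_\varepsilon G$ if
$$F(t+\varepsilon)\ge G(t)-\varepsilon\ \text{ for all }t\ge0,\qquad\text{and}\qquad w(F)\le w(G)+\varepsilon .$$
The second condition controls the worst cost with no exceptional objects. Errors add when these relations are composed. Two sets are *$\varepsilon$-close* if, for every $G$ in either set, the other contains some $F\succeq_\varepsilon G$. A set is *closed* if it contains $G$ whenever, for every $\varepsilon>0$, it contains some $F\succeq_\varepsilon G$.

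Our main result (Theorem 4) is the following.

> A closed set of profiles is arbitrarily close to regions of instances if and only if it is stable. Boolean instances suffice, and the same characterization holds for communication protocols.

Section 2 proves the easy direction, and Section 3 the converse. The converse must rule out three ways of beating a race: sharing tests between trees, using early outcomes to choose a tree, and profiting from the independence of the trees' failures. These requirements pull against each other, since under a product distribution trees that read disjoint variables fail independently.

Section 4 gives two consequences. One tree always approximates all $L_p$ norms within a factor 4, and this is optimal even for randomized trees on Boolean instances (Theorem 5). We also find the exact curve relating the worst cost to each $L_p$ norm (Theorem 6). Its case $p=1$ recovers the theorem of [14] and answers the question on uniform costs asked there.

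### 1.2 Related Work

The trade-off in [14] follows bicriteria existence theorems for scheduling [2]. Efficient simultaneous approximation of the worst and expected cost is studied in [5]. Time-sharing is a standard way to combine algorithms [7,10,15]. Our contribution is the proof that, together with mixing, it is the only way that works on all instances.

The closest result in spirit is due to Drucker [6]. He showed that monotonicity and subadditivity are essentially the only constraints on the worst-case query costs of the subcollections of a family of functions. We consider one function and the whole cost distribution of all its algorithms. The part of our construction that controls the worst cost plays the role of his "mystery bins". It uses cheat sheets [1] and adapts the almost-hitting-set idea of Balodis et al. [3].

Lifting theorems [8,13] relate trees to protocols up to a constant factor, which is too coarse here. We adapt the density-restoring argument of Göös, Pitassi and Watson [8] to a fixed outer function and obtain the factor $1+o(1)$. The constant 4 comes from doubling and online bidding [4]. The random cut-off in Theorem 6 follows [2,9].

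## 2 Achievable Profiles: Upper Bound

The following procedure turns a schedule into a tree. Ties are broken by index.

**Algorithm 1** Race$(D_1,\dots,D_m;\,a_1,\dots,a_m)$

1. Let a clock $t$ increase from 0.
2. Whenever $a_i(t)$ covers the tests already performed by $D_i$ and its next test, perform that test.
3. Stop as soon as some $D_i$ is at a leaf.

**Proposition 1** *The resulting tree $D$ satisfies $F_D(t)\ge\max_iF_{D_i}(a_i(t))$. This also holds when the $D_i$ are randomized.*

*Proof* By clock time $t$ the procedure has paid at most $\sum_ia_i(t)=t$. It has stopped by then if $\mathrm{cost}(D_i,\omega)\le a_i(t)$ for some $i$. For randomized trees, draw the trees first. □

The same procedure applies to communication protocols, with transmitted bits in place of tests.

**Theorem 1** *Every region, of trees or of protocols, is stable. A closed set that is $\varepsilon$-close to a stable set for every $\varepsilon>0$ is stable.*

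*Proof* The first statement follows from Proposition 1 and the definitions.

Let $\mathcal K$ be as in the second statement. Since it is closed, it contains every profile lying below one of its members. Let $H$ be a mixture or a race of $F_1,\dots,F_m\in\mathcal K$. In an $\varepsilon$-close stable set choose $F_i'\succeq_\varepsilon F_i$, and form the corresponding mixture or race $H'$. In the case of a race, first give each $F_i'$ time $\varepsilon$ and then follow the original schedule. Then $H'\succeq_{m\varepsilon}H$, so some $F\in\mathcal K$ satisfies $F\succeq_{(m+1)\varepsilon}H$. As $\varepsilon$ is arbitrary, $H\in\mathcal K$. □

We will also use that a stable set is approximately generated by finitely many members.

**Proposition 2** *If $\mathcal K$ is stable and $\varepsilon>0$, there are $F_1,\dots,F_m\in\mathcal K$ such that each $G\in\mathcal K$ has $F_i\succeq_{2\varepsilon}G$ for some $i$.*

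*Proof* Fix $F_0\in\mathcal K$, and put $W=w(F_0)+1$ and $r=\lceil1/\varepsilon\rceil$. Suppose that $w(G)>rW$. Some integer $0\le j<r$ satisfies $G((j+1)W)-G(jW)\le\varepsilon$. Give the first $jW$ units of time to $G$ and the rest to $F_0$. The race $G'\in\mathcal K$ has $G'\ge G-\varepsilon$ and $w(G')\le rW$, so $G'\succeq_\varepsilon G$.

Now group the members $G$ with $w(G)\le rW$ by the integers $\lfloor w(G)/\varepsilon\rfloor$ and $\lfloor G(j\varepsilon)/\varepsilon\rfloor$, $j=0,1,\dots$. There are finitely many groups, and any two members of a group are related by $\succeq_\varepsilon$. Take one member from each. □

## 3 Achievable Profiles: Lower Bound

The core of the argument is a function over large alphabets whose trees can do no better than mixtures of races of prescribed profiles.

**Theorem 2** *Fix integers $m\ge1$, $L\ge2$ and $1\le q_{i1}\le\dots\le q_{iL}$ for $i\le m$, and fix $0<\delta<1$. Let $Q_i(t)=|\{\ell:q_{i\ell}\le t\}|/L$. For every large $n$ there are a total function $\varphi:\Sigma_1\times\dots\times\Sigma_V\to\{0,1\}$ on finite alphabets, and a product distribution with positive dyadic probabilities, such that the following hold when each coordinate costs $1/n$.*

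1. *For each $i$, some deterministic tree $D_i$ has $F_{D_i}\succeq_\delta Q_i$.*
2. *For every randomized tree $D$, some mixture $H$ of races of $Q_1,\dots,Q_m$ satisfies $F_D(t)\le H(t+m\delta)+\delta$ for all $t$.*

To pass to uniform bits, choose an integer $r$ and maps $\mathrm{dec}_v:\{0,1\}^r\to\Sigma_v$ that send the uniform distribution to the distribution of coordinate $v$. For each $v$, give Alice a pointer $x_v\in\{0,1\}^b$ and give Bob a table $y_v:\{0,1\}^b\to\{0,1\}^r$. Define
$$\varphi_b(x,y)=\varphi(z),\qquad z_v=\mathrm{dec}_v(y_v(x_v)).$$

We consider four models for this function: trees that test variables, trees that test parities, trees that test linear threshold functions, and public-coin protocols whose transcript determines the value. An *algorithm* is a zero-error randomized algorithm in any of them. A tree that tests variables belongs to all four, at the same cost.

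One stronger model contains all four. In each round of a *dialogue*, Bob sends $b^3$ bits and Alice replies with one bit. The final transcript must determine $\varphi_b$. A round can clearly simulate one bit of a protocol. For large $b$ it can also simulate one test: Bob describes the restriction of the test to Alice's $Vb$ variables, and she returns its value. The description fits because there are only $2^{O(d^2)}$ parities and threshold functions of $d$ bits [12].

The next lemma is proved in the Appendix.

**Lemma 1** *Fix $\eta>0$, a function $\varphi$ on $\Sigma_1\times\dots\times\Sigma_V$ with any range, and a product distribution with positive dyadic probabilities. For all large $b$ and every randomized dialogue $\Pi$ for $\varphi_b$ on uniform inputs, there is a randomized tree $D$ for $\varphi$ such that, for all $t\ge0$,*
$$\Pr[D\text{ reads at most }t+\eta\text{ coordinates}]\ge\Pr[\Pi\text{ ends within }tb\text{ rounds}]-\eta .$$

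**Theorem 3** *Let $F_1,\dots,F_m$ be any profiles and let $\varepsilon>0$. There are a total Boolean function, a division of its variables between two players, and a common cost $\kappa>0$ per test or bit, such that the following hold under the uniform distribution.*

1. *For each $i$, some deterministic tree $D_i$ that tests variables has $F_{D_i}\succeq_\varepsilon F_i$.*
2. *For every algorithm $\Pi$, some mixture $H$ of races of $F_1,\dots,F_m$ has $H\succeq_\varepsilon F_\Pi$.*

*Proof* Assume $\varepsilon<1$, and put $u=\varepsilon/2$ and $L=\lceil1/u\rceil$. Let $q_{i\ell}$ be the least positive integer with $F_i(uq_{i\ell})\ge\ell/L$. Then $Q_i(\cdot/u)\le F_i$ and $Q_i(\cdot/u)\succeq_uF_i$. It therefore suffices to prove the theorem for the $Q_i$ with error $u$, and afterwards multiply all costs by $u$.

Take $\varphi$ from Theorem 2 for a small $\delta$. Consider $\varphi_b$ for a large $b$, with $\kappa=1/(nb)$. Reading $b+r$ variables reveals one coordinate of $z$. So the trees of Theorem 2 give trees for $\varphi_b$ with profiles $\succeq_{2\delta}Q_i$.

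Let $\Pi$ be an algorithm and put $\beta=(m+1)\delta$. Lemma 1 with $\eta=\delta$, followed by Theorem 2, gives a mixture $H$ of races with
$$F_\Pi(t)\le H(t+\beta)+\beta\quad\text{for all }t.$$
At $t^*=w(F_\Pi)+\beta$ we have $H(t^*)\ge1-\beta$. The values of a race of the $Q_i$ are multiples of $1/L$. Hence the races in $H$ that have not reached 1 at $t^*$ have total weight at most $L\beta$. Discard them and renormalize. The new mixture $H'$ has $w(H')\le t^*$ and $|H'-H|\le L\beta$, so $H'\succeq_{(L+1)\beta}F_\Pi$. It remains to choose $\delta$ with $(L+1)\beta\le u$. □

**Theorem 4** *For a closed set $\mathcal K$ of profiles, the following are equivalent.*

- *(a) $\mathcal K$ is stable.*
- *(b) For every $\varepsilon>0$, it is $\varepsilon$-close to the region of an instance.*
- *(c) For every $\varepsilon>0$, it is $\varepsilon$-close to the region of a Boolean instance.*
- *(d) For every $\varepsilon>0$, it is $\varepsilon$-close to the region of the protocols for a total Boolean function, with uniform inputs and a fixed cost per bit.*

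*Moreover, for each stable set and each $\varepsilon$, one function works in all four models.*

*Proof* By Theorem 1, each of (b), (c) and (d) implies (a). Conversely, let $\mathcal K$ be stable, and apply Theorem 3 to the profiles given by Proposition 2. In each model, the first item shows that every member of $\mathcal K$ is matched by a member of the region with error $3\varepsilon$. The second item gives the other direction, since $\mathcal K$ contains every mixture of races of the $F_i$. □

### 3.1 The Structure of the Function in Theorem 2

The input has a hidden difficulty $U$, which is almost uniform on $\{1,\dots,L\}$. It contains $m$ tapes. Scanning the first $q_{iU}n$ cells of tape $i$, with a few extra reads, usually determines $\varphi$. All tapes reveal the same $U$, yet partial scans of different tapes do not add up.

Asymptotic notation refers to $n\to\infty$, with the parameters of Theorem 2 fixed. Put
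$$\theta=1/\ln n,\qquad k=\lceil\ln n\rceil,\qquad s=\lceil\theta n\rceil .$$

**The cells.** We call the coordinates *cells*. Tape $i$ has $q_{iL}n$ cells, and $P_{i\ell}$ denotes its first $q_{i\ell}n$ cells. Let $N$ be the total number of tape cells. There are also $N$ *sheet cells*, with addresses $1,\dots,N$.

A set $R$ of tape cells *opens level $\ell$* if $|P_{i\ell}\setminus R|<\delta n$ for some $i$. A set that opens a level opens all lower levels. The empty set opens none.

**Fact 1** *There are constants $\gamma>0$ and $d\in\mathbb N$ such that the following exist for large $n$.*

*(a) For each $\ell<L$, a list $\mathcal H_\ell$ of $dn$ edges, each consisting of one cell from each of $P_{1\ell},\dots,P_{m\ell}$. Every cell lies in at most $\ln n$ edges of the list. Every $R$ that does not open level $\ell$ is disjoint from at least $\gamma dn$ of them.*

*(b) Sets $\Gamma(1),\dots,\Gamma(N)$ of at most $2\theta N$ tape cells each, such that every set of $s$ tape cells is disjoint from fewer than $s$ of them.*

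*Proof* For (a), choose the edges independently and uniformly. An edge avoids a given $R$ that does not open level $\ell$ with probability at least $2\gamma:=\prod_i(\delta/q_{iL})$. By the Chernoff bound, fewer than $\gamma dn$ edges do so with probability at most $e^{-\gamma dn/4}$. This is $o(2^{-N})$ for a large constant $d$. The degree of a cell is binomial with mean at most $d$, so it exceeds $\ln n$ with probability $o(1/n)$. Union bounds give (a).

For (b), put each tape cell in each $\Gamma(j)$ independently with probability $\theta$. The size bounds hold with probability $1-o(1)$. The other property fails with probability at most $4^N(1-\theta)^{s^2}=o(1)$. □

Edges are distinguished by their position in the list. A *bundle* of level $\ell$ is a set of $k$ edges of $\mathcal H_\ell$, and its cells are the cells of those edges. For $\ell<L$ define
$$\pi_\ell=\frac1{L-\ell+1},\qquad \mu=dn\theta^m,\qquad M_\ell=\left\lceil\frac{\mu^k}{k!\,\ln(1/\pi_\ell)}\right\rceil .$$

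**The contents of the cells.** A tape cell holds a *flag* bit and one *component* for each level $\ell<L$. The level-$\ell$ component consists of a *mark* bit and, for every bundle $\tau$ of level $\ell$, a *$\tau$-share* in $\mathbb Z_{M_\ell}$.

An edge or bundle of level $\ell$ is *live* if all its cells have level-$\ell$ mark 1. A bundle $\tau$ is a *witness* if it is live and the $\tau$-shares of its cells sum to zero.

A sheet cell is either blank or holds a *claim* $(B_1,\dots,B_m;\tau_1,\dots,\tau_{L-1})$. Here $B_i$ is a set of $s$ cells of tape $i$, and $\tau_\ell$ is a bundle of level $\ell$.

**The function.** An address $j$ is *valid* if its sheet cell holds a claim such that:

- (C1) all cells of $B_1,\dots,B_m$ are flagged, and no cell of $\Gamma(j)$ is flagged;
- (C2) for each $i$, every sheet cell $j'\ne j$ with $\Gamma(j')\cap B_i=\emptyset$ is blank;
- (C3) each $\tau_\ell$ is a witness.

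We set $\varphi=1$ exactly when some address is valid. By Fact 1(b), the validity of a given address can be checked with at most $1+2\theta N+2ms+Lkm=o(n)$ reads.

**The distribution.** All flags, marks, shares and sheet cells are independent. A mark is 1 with probability $\theta$, and shares are uniform. A flag is 1 with probability $n^{-2}$. A sheet cell holds a uniformly random claim with probability $n^{-2}$, and is otherwise blank.

All errors in probability below are $o(1)$, uniformly over trees. We may therefore replace the probabilities at the end by positive dyadic ones, changing the product distribution by $o(1)$ in total variation.

An input is *quiet* if no cell is flagged and all sheet cells are blank. This has probability $1-o(1)$ and implies $\varphi=0$. For $\ell<L$, let $E_\ell$ be the event that level $\ell$ has no witness. Let $E_L$ be the sure event, and define
$$U=\min\{\ell:E_\ell\text{ holds}\}.$$

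### 3.2 Proof of Theorem 2

We first show that $E_\ell$ cannot be predicted before level $\ell$ is opened.

**Lemma 2** *Let $\ell<L$. Then $\Pr[E_\ell]=\pi_\ell+o(1)$.*

*Further, consider a deterministic procedure that is told the whole input except the level-$\ell$ components, and then reads tape cells adaptively. Suppose that it always stops with a set $R$ that does not open level $\ell$. Every event $A$ determined by its view satisfies*
$$\Pr[A\cap E_\ell]=\pi_\ell\Pr[A]+o(1),$$
*uniformly over procedures and events.*

*Proof* Among any $e$ fixed edges, the number of live ones has mean $e\theta^m$. Its variance is at most $dn\cdot m\ln n$, because an edge meets at most $m\ln n$ edges. By Chebyshev's inequality, it is within $n^{2/3}$ of its mean with probability $1-o(1)$.

In particular, with probability $1-o(1)$ the total number $h$ of live edges satisfies $|h-\mu|\le n^{2/3}$. Since $kn^{2/3}/\mu\to0$, the number of live bundles is then
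$$\binom hk=(1+o(1))\frac{\mu^k}{k!}=(1+o(1))M_\ell\ln(1/\pi_\ell).\tag{1}$$
Given the marks, live bundles are witnesses independently, each with probability $1/M_\ell$. As $M_\ell\to\infty$, the first statement follows.

Now condition on the view. The level-$\ell$ components outside $R$ are still independent, with their original distribution. By Fact 1(a) and the estimate above, with probability $1-o(1)$ at least $\gamma\mu-n^{2/3}$ live edges are disjoint from $R$. When this holds and $|h-\mu|\le n^{2/3}$, at most $(1-\gamma/2)\mu$ live edges lie inside $R$. The number of live bundles inside $R$ is then at most
$$(1-\gamma/2)^k\mu^k/k!=o(\mu^k/k!).$$

Condition also on all marks. Each remaining live bundle has an unread share, and different bundles use different shares. These bundles are therefore witnesses independently, each with probability $1/M_\ell$. By (1),
$$\Pr[E_\ell\mid\text{view, marks}]\le\pi_\ell+o(1)$$
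outside an event of probability $o(1)$. Hence $\Pr[A\cap E_\ell]\le\pi_\ell\Pr[A]+o(1)$. For the reverse inequality, apply this bound to the complement of $A$ and subtract it from $\Pr[E_\ell]=\pi_\ell+o(1)$. □

The events $E_\ell$ are independent, so Lemma 2 and the choice of $\pi_\ell$ give
$$\Pr[U=\ell]=1/L+o(1)\qquad(1\le\ell\le L).\tag{2}$$

**Proof of 1** Let $D_i$ be the following tree.

**Algorithm 2** Scan$(i)$

1. For $\ell=1,\dots,L-1$:
   - Read the unread cells of $P_{i\ell}$. Call an edge of $\mathcal H_\ell$ a *candidate* if its cell on tape $i$ has level-$\ell$ mark 1.
   - If there are at most $n\sqrt\theta$ candidates, read all their cells, and return 0 if no bundle of candidates is a witness.
2. Read the rest of tape $i$. Let $Z$ be the set of addresses $j$ such that $\Gamma(j)$ contains no flagged cell of tape $i$.
3. If $|Z|\ge s$, return 0. Otherwise read the sheet cells in $Z$.
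4. If exactly one of them is nonblank, check its address and return 1 if it is valid. In all other cases return 0.

The tree returns 1 only if $\varphi=1$. Conversely, suppose that $j$ is valid. Every level below $L$ has a witness, whose edges are candidates, so Step 1 does not return. By (C1), $j\in Z$, and every $j'\in Z$ satisfies $\Gamma(j')\cap B_i=\emptyset$. Thus $|Z|<s$ by Fact 1(b), and $j$ is the only nonblank address in $Z$ by (C2). So the tree returns 1.

On every input, $D_i$ makes $o(n)$ reads besides the scan of tape $i$. Its worst cost is therefore at most $q_{iL}+o(1)$. The expected number of candidates at a level is $dn\theta$. By Markov's inequality, with probability $1-o(1)$ no level has more than $n\sqrt\theta$ of them, and then the cost is at most $q_{iU}+o(1)$. Together with (2), this gives $F_{D_i}\succeq_\delta Q_i$ for large $n$. □

**Proof of 2** By averaging, we may assume that $D$ is deterministic. We may also assume that it reads no cell twice.

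**Proposition 3** *If $D$ stops on a quiet input without having read all sheet cells, then the set $R$ of tape cells it has read opens level $U$.*

*Proof* Suppose not. Then $R$ opens no level $\ell\ge U$. We change only unread cells and obtain an input with $\varphi=1$, which contradicts the correctness of $D$.

Each level $\ell<U$ already has a witness $\tau_\ell$. For $U\le\ell<L$, Fact 1(a) provides a bundle $\tau_\ell$ disjoint from $R$. Set its level-$\ell$ marks to 1 and its $\tau_\ell$-shares to 0. This makes it a witness and does not affect other levels.

Choose an unread sheet cell $j$. Since level $L$ is not open, each tape has at least $\delta n\ge2\theta N+s$ unread cells. On tape $i$, choose a set $B_i$ of $s$ unread cells outside $\Gamma(j)$, and flag them. Write $(B_1,\dots,B_m;\tau_1,\dots,\tau_{L-1})$ in cell $j$. There are no other flags or claims, so $j$ is valid. □

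Let $D^+$ run $D$ and then read the remaining tape cells in a fixed order. Let $\sigma_\ell$ be the number of tape cells that $D^+$ has read when level $\ell$ first becomes open. Then $\sigma_1\le\dots\le\sigma_L\le N$. Reading all sheet cells takes $N$ reads, so Proposition 3 gives
$$\mathrm{cost}(D,z)\ge\sigma_U/n\quad\text{for every quiet input }z.\tag{3}$$

Fix $\ell<L$ and $t\ge0$. For $\ell\le j\le L$ put $A_j=\{\sigma_\ell\le tn,\ U\ge j\}$. For $j<L$, apply Lemma 2 at level $j$ to the procedure that follows $D^+$ and stops just before the read that would open level $j$. Its view determines $E_1,\dots,E_{j-1}$. It also determines the next cell to be read, and hence $\sigma_1,\dots,\sigma_j$. So it determines $A_j$, and
$$\Pr[A_j\cap E_j]=\pi_j\Pr[A_j]+o(1).$$
We have $A_{j+1}=A_j\setminus E_j$ and $\prod_{j=\ell}^{L-1}(1-\pi_j)=\pi_\ell$. Thus both $\Pr[A_L]$ and $\Pr[A_\ell\cap E_\ell]$ equal $\pi_\ell\Pr[A_\ell]+o(1)$. In other words,
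$$\Pr[\sigma_\ell\le tn,\ U=\ell]=\Pr[\sigma_\ell\le tn,\ U=L]+o(1).$$
This is trivial for $\ell=L$. Summing over $\ell$ and using (2) and (3), we obtain, uniformly in $D$ and $t$,
$$F_D(t)\le\mathbb E\left[\frac{|\{\ell:\sigma_\ell\le tn\}|}{L}\ \middle|\ U=L\right]+o(1).\tag{4}$$

Each input $z$ defines a schedule. First give time $\delta$ to every index. Then go through the tape reads of $D^+$ on $z$ in order, giving time $1/n$ to index $i$ for each read on tape $i$. Give all later time to index 1. Let $H_z$ be the race of $Q_1,\dots,Q_m$ under this schedule.

If $\sigma_\ell\le tn$, some tape $i$ has received more than $(q_{i\ell}-\delta)n$ of the first $\lfloor tn\rfloor$ tape reads. Then $a_i(t+m\delta)\ge q_{i\ell}$, and so $H_z(t+m\delta)\ge\ell/L$. The fraction in (4) is therefore at most $H_z(t+m\delta)$. The mixture $H=\mathbb E[H_z\mid U=L]$ has the required property. □

## 4 Two Sharp Trade-Offs

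Let $\|F\|_p$ be the $L_p$ norm of a random variable with profile $F$, and put $\mathrm{cost}_p(D)=\|F_D\|_p$. Let $OPT_p$ and $OPT_W$ be the minima of $\mathrm{cost}_p$ and $\mathrm{cost}_W$. Both are attained by deterministic trees.

Suppose that $F(t+\varepsilon)\ge G(t)-\varepsilon$ for all $t$. The quantile functions then satisfy $F^{-1}(u)\le G^{-1}(u+\varepsilon)+\varepsilon$ for $0<u\le1-\varepsilon$, and $F^{-1}\le w(F)$ everywhere. Hence
$$\|F\|_p\le\|G\|_p+\varepsilon+\varepsilon^{1/p}w(F).\tag{5}$$
The lower bounds below come from Theorem 3, so they hold in each of the four models. In the upper bounds we ignore instances that need no test.

**Theorem 5** *Every instance has a deterministic tree $D$ with $F_D(4t)\ge F_{D'}(t)$ for all $t$ and all randomized trees $D'$. In particular, $\mathrm{cost}_p(D)\le4\,OPT_p$ for all $1\le p\le\infty$.*

*For every $c<4$, there is a Boolean instance on which every randomized tree has $\mathrm{cost}_p>c\,OPT_p$ for some finite $p$.*

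*Proof* Let $t_0$ be the least test cost and put $t_j=2^jt_0$. Let $D_j$ be a deterministic tree maximizing $F_{D_j}(t_j)$. Run $D_0,D_1,\dots$ in turn with budgets $t_0,t_1,\dots$. All trees have profile 0 below $t_0$. For $t\ge t_0$, choose $j$ with $t\le t_j<2t$. The budgets up to $t_j$ sum to less than $4t$, so $F_D(4t)\ge F_{D_j}(t_j)\ge F_{D'}(t)$.

For the lower bound take $c<c'<4$. We use the lower bound for deterministic online bidding [4, Theorem 4(b)]. It provides an $n$ such that, for every increasing sequence of positive integers ending in $n$, there is an $\ell\in\{1,\dots,n\}$ for which the terms up to and including the first term $\ge\ell$ sum to more than $c'\ell$.

Define an instance $I$ with objects $(\ell,\beta)\in\{1,\dots,n\}\times\{0,1\}$, where $\beta$ is the class. Test $j\in\{1,\dots,n\}$ costs $j$. It returns $\beta$ if $\ell\le j$, and "?" otherwise. Once useless tests are removed, a tree is an increasing sequence of tests ending in $n$. Its worst cost is at most $n^2$.

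Give the two objects with first coordinate $\ell$ total probability $u_\ell$ proportional to $\exp(-\lambda^{2\ell})$, and put $p_\ell=\lambda^{2\ell+1}$. As $\lambda\to\infty$,
$$(u_\ell/n)^{1/p_\ell}\to1,\qquad\Big(\sum_{j>\ell}u_j\Big)^{1/p_\ell}\to0 .$$
Performing test $\ell$ and then test $n$ shows that $OPT_{p_\ell}\le\ell+o(1)$. On the other hand, every randomized tree has an $\ell$ for which it pays more than $c'\ell$ with conditional probability at least $1/n$. For that $\ell$, its $\mathrm{cost}_{p_\ell}$ is at least $c'\ell-o(1)$. Fix $\lambda$ so that every randomized tree has ratio at least $(c+c')/2$ for one of $p_1,\dots,p_n$.

Apply Theorem 3 to the profiles of the finitely many trees of $I$, and let $\varepsilon\to0$. By (5), for each $p_\ell$ the new optimum is at most the old one plus $o(1)$. For any algorithm $\Pi$, Theorems 3 and 1 give a randomized tree $D$ for $I$ with $F_D\succeq_\varepsilon F_\Pi$ and $w(F_D)\le n^2$. By (5), $\mathrm{cost}_{p_\ell}(\Pi)\ge\mathrm{cost}_{p_\ell}(D)-o(1)$, uniformly in $\Pi$. For small $\varepsilon$, one of the ratios of $\Pi$ therefore exceeds $c$. □

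For $1\le p<\infty$ define
$$\Delta(t)=(t+1)^p-t^p,\qquad\Lambda(t)=\int_0^t\frac{pu^{p-1}}{\Delta(u)}\,du,\qquad c_p(\rho)=\big(1-e^{-\Lambda(\rho)}\big)^{-1/p}.$$
For instance, $c_1(\rho)=1/(1-e^{-\rho})$ and $c_2(\rho)=(1-e^{-\rho}\sqrt{1+2\rho})^{-1/2}$.

**Theorem 6** *Let $\rho>0$ and $1\le p<\infty$. Every instance has a deterministic tree with*
$$\mathrm{cost}_W\le(1+\rho)\,OPT_W\quad\text{and}\quad\mathrm{cost}_p\le c_p(\rho)\,OPT_p.$$
*The statement fails for every $c<c_p(\rho)$ in place of $c_p(\rho)$, even for randomized trees on Boolean instances.*

*Proof* Scale the costs so that $OPT_W=1$, and put $K=c_p(\rho)^p$. Run an $L_p$-optimal tree with budget $\tau$, and then a tree of worst cost 1. Draw $\tau\in[0,\rho]$ with distribution function $G(t)=(K-1)(e^{\Lambda(t)}-1)$, which satisfies $G(\rho)=1$. The worst cost is at most $1+\rho$.

On an object that costs $x\le\rho$ in the first tree, the expected $p$-th power of the new cost is at most
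$$\psi(x)=\int_0^x(t+1)^p\,dG(t)+x^p(1-G(x)).$$
Here $\psi'(x)=\Delta(x)G'(x)+px^{p-1}(1-G(x))=Kpx^{p-1}$, so $\psi(x)=Kx^p$. For $x>\rho$ the bound is $\psi(\rho)\le Kx^p$. Averaging over objects shows that some fixed $\tau$ gives the required tree.

For the lower bound, choose $\rho'>\rho$ with $c<c_p(\rho')$. Let $X$ satisfy $\Pr[X>t]=e^{-\Lambda(t)}/\Delta(t)$. Let $X_\tau$ equal $X$ if $X\le\tau$, and $\tau+1$ otherwise. Then
$$\mathbb E\min(X,\tau)^p=\int_0^\tau\Lambda'e^{-\Lambda}=1-e^{-\Lambda(\tau)},\qquad \mathbb EX_\tau^p=1-e^{-\Lambda(\tau)}+\Delta(\tau)\Pr[X>\tau]=1 .$$

Let $F_1$ be the profile of a variable that equals $2+\rho'$ with a small positive probability, and is otherwise distributed as $\min(X,\rho')$. Choose that probability so that $c\|F_1\|_p<1$. Let $F_2$ be the profile of the constant 1.

Consider a race of $F_1,F_2$ with worst cost $w<1+\rho'$. It can reach 1 only through $F_2$, so $\tau:=a_1(w)\le w-1<\rho'$. At any $t<w$, its value is at most $\Pr[X\le\min(t,\tau)]$. The race thus lies below the profile of $X_\tau$, and its $p$-th moment is at least 1. Consequently, every mixture $H$ of races with $w(H)<1+\rho'$ has $\|H\|_p\ge1$.

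Apply Theorem 3 to $F_1,F_2$, and let $\varepsilon\to0$. We have $OPT_W\le1+\varepsilon$ and, by (5), $OPT_p\le\|F_1\|_p+o(1)$. If $\mathrm{cost}_W(\Pi)\le(1+\rho)OPT_W$, the mixture $H\succeq_\varepsilon F_\Pi$ has $w(H)<1+\rho'$ for small $\varepsilon$. Then (5) gives $\mathrm{cost}_p(\Pi)\ge1-o(1)>c\,OPT_p$. □

## 5 Further Observations and Open Problems

It was asked in [14] whether all sufficiently large instances with uniform test costs have a tree that is nearly optimal for both worst and expected cost. Theorem 6 with $p=1$ shows that they do not, since $b$ can be arbitrarily large.

Lemma 1 also yields Conjecture 3 of Drucker [6]. For given $k$ and $\delta$, it asks for a two-party Boolean function $f$ with $\mathrm{cc}(f)>0$ such that
$$\mathrm{cc}(g\circ f)\ge(1-\delta)\,\mathrm{cc}(f)\,\mathsf D(g)\quad\text{for all }g:\{0,1\}^k\to\mathbb N,$$
where $\mathrm{cc}$ and $\mathsf D$ are deterministic communication and query complexity. Take $f(x,y)=y(x)$ with $x\in\{0,1\}^b$, padding Alice's input with dummy bits, so that $\mathrm{cc}(f)\le b+1$. Apply the lemma with the uniform distribution, $\eta<2^{-k}$ and $t=\mathrm{cc}(g\circ f)/b$. Some tree in the support of $D$ reads at most $t+\eta$ coordinates on every input. Hence $\mathrm{cc}(g\circ f)\ge(\mathsf D(g)-\eta)b$, which suffices for small $\eta$ and large $b$. One $b$ serves all $g$, as there are finitely many up to renaming values.

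Several questions remain. Our functions have very many variables, and we do not know how small they can be for a given $\varepsilon$. They are not monotone, and it would be interesting to know whether monotone functions obey an additional constraint. Finally, Theorem 4 concerns one prior distribution. With several priors a tree has a tuple of profiles, and one may ask for the corresponding characterization.

## Appendix: Proof of Lemma 1

We may assume that $\eta<1$ and, by averaging, that $\Pi$ is deterministic. Asymptotic notation now refers to $b\to\infty$ and is uniform in $\Pi$ and $t$. Put $\alpha=\eta/(6V)$ and $P=\lceil V/\alpha\rceil+1$.

### An Extended Conversation

We embed $\Pi$ in a conversation with $P$ stages. At any moment, the inputs consistent with the conversation form a rectangle $X\times Y$. The players maintain a set $J$ of *exposed* coordinates, initially empty. For $v\notin J$, a value $\xi$ is *heavy* if more than a $2^{-3\alpha b}$ fraction of the current $X$ has $x_v=\xi$. Stage $i$ is as follows.

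1. The players run the next $\lceil\alpha b\rceil$ rounds of $\Pi$, or as many as remain.
2. Alice announces the least $v\notin J$ for which her $x_v$ is heavy. She names $x_v$ among the values that were heavy, using $\lceil3\alpha b\rceil$ bits, and $v$ joins $J$. She repeats this, with the updated $X$, until there is no such $v$. She then announces "none". Let $A_i$ be the set of coordinates added in this step.
3. Bob announces $z_v$ for each $v\in A_i$.

Write $J_i=A_1\cup\dots\cup A_i$. Let $\mathcal G_i$ consist of the conversation through Step 1 of stage $i$, together with the set $A_i$.

### The Unexposed Coordinates

**Claim** *With probability $1-o(1)$, the conditional probability given $\mathcal G_i$ of every assignment to $(z_v)_{v\notin J_{i-1}}$ is within $2/b$ of its prior probability.*

*Proof* Given the conversation through Step 1, the set $A_i$ depends only on $x$. So $\mathcal G_i$ defines a rectangle $X\times Y$.

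Let $X^\circ$ be Alice's set just before her "none" in stage $i-1$, or the set of all her inputs if $i=1$. For each $v\notin J_{i-1}$ and each $\xi$, at most $2^{-3\alpha b}|X^\circ|$ members of $X$ have $x_v=\xi$.

Once $y$ and the conversation that led to $X^\circ$ are fixed, $X$ is specified by $\alpha b+O(1)$ further bits from Alice. There are at most $V+1$ moments in a stage at which "none" can be said. A union bound over these moments and bits gives
$$\Pr\big[\,|X|<2^{-2\alpha b}|X^\circ|\,\big]=O(2^{-\alpha b}).$$
Outside this event,
$$\Pr_{x\in X}[x_v=\xi]\le2^{-\alpha b}\quad\text{for all }v\notin J_{i-1}\text{ and all }\xi.\tag{6}$$
Bob sends $O(b^4)$ bits in total. The same counting, now for fixed $x$, shows that $Y$ has density at least $2^{-b^5}$ with probability $1-o(1)$.

Fix a rectangle with both properties and an assignment $\zeta$. Put
$$\psi(y)=\Pr_{x\in X}[z_v=\zeta_v\text{ for all }v\notin J_{i-1}].$$
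For uniform $y$, the mean of $\psi$ is the prior probability of $\zeta$. Only the tables $y_v$ with $v\notin J_{i-1}$ matter, and changing the entry $y_v(\xi)$ changes $\psi$ by at most $\Pr_{x\in X}[x_v=\xi]$. By (6), the squares of these bounds sum to at most $V2^{-\alpha b}$.

McDiarmid's inequality [11] states that a function of independent variables with difference bounds $c_j$ deviates from its mean by more than $a$ with probability at most $2\exp(-2a^2/\sum_jc_j^2)$. For large $b$, it follows that
$$\Pr_y\big[|\psi(y)-\mathbb E\psi|>1/b\big]\le2\exp\!\big(-2\cdot2^{\alpha b}/(Vb^2)\big)\le2^{-b^5}/b .$$
Hence the average of $\psi$ over $Y$ is within $2/b$ of $\mathbb E\psi$. □

### The Simulating Tree

Let $h_i=(A_1,z_{A_1},\dots,A_i,z_{A_i})$. For $i=1,\dots,P-1$, the tree $D$ draws $A_i$ from its conditional distribution given $h_{i-1}$ in the conversation, and reads those coordinates. If $h_{i-1}$ cannot occur in the conversation, it takes $A_i=\emptyset$. Afterwards it stops if the values read determine $\varphi$, and otherwise reads all coordinates. Thus $D$ is always correct.

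The pair $(h_{i-1},A_i)$ is a function of $\mathcal G_i$. In the tree, $z_{A_i}$ has exactly its prior distribution given this pair. By the Claim and induction on $i$, the distributions of $h_{P-1}$ in the tree and in the conversation differ by $o(1)$ in total variation.

The lemma is trivial for $t\ge V$, so let $t<V$. Suppose that $\Pi$ ends within $tb$ rounds. It then ends during the first $P-1$ stages, so $\varphi_b$ is constant on the rectangle of $\mathcal G_P$. All prior probabilities are positive constants. By the Claim, outside an event of probability $o(1)$, every assignment to the coordinates outside $J_{P-1}$ occurs in that rectangle. In that case $h_{P-1}$ determines $\varphi$.

Moreover, in these $P-1$ stages Alice has sent at most
$$tb+V\lceil3\alpha b\rceil+O(1)=(t+\eta/2)b+O(1)$$
bits. For fixed $y$, there are therefore at most $2^{(t+\eta/2)b+O(1)}$ such conversations. One that exposes more than $t+\eta$ pointers is consistent with at most a $2^{-(t+\eta)b}$ fraction of Alice's inputs. So the probability that $\Pi$ ends within $tb$ rounds and $|J_{P-1}|>t+\eta$ is $o(1)$.

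In the conversation, the event that $h_{P-1}$ determines $\varphi$ and $|J_{P-1}|\le t+\eta$ thus has probability at least $\Pr[\Pi\text{ ends within }tb\text{ rounds}]-o(1)$. This event depends only on $h_{P-1}$, so the same bound holds for $D$. □

## References

1. Aaronson, S., Ben-David, S., Kothari, R.: Separations in query complexity using cheat sheets. In: STOC (2016)
2. Aslam, J.A., Rasala, A., Stein, C., Young, N.E.: Improved bicriteria existence theorems for scheduling. In: SODA, pp. 846–847 (1999)
3. Balodis, K., Ben-David, S., Göös, M., Jain, S., Kothari, R.: Unambiguous DNFs and Alon–Saks–Seymour. In: FOCS (2021). arXiv:2102.08348
4. Chrobak, M., Kenyon, C., Noga, J., Young, N.E.: Oblivious medians via online bidding. In: LATIN (2006). arXiv:cs/0504103
5. Cicalese, F., Laber, E., Saettler, A.: Diagnosis determination: decision trees optimizing simultaneously worst and expected testing cost. In: ICML, pp. 414–422 (2014)
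6. Drucker, A.: Multitask efficiencies in the decision tree model. In: CCC (2009). arXiv:0808.2662
7. Gomes, C.P., Selman, B.: Algorithm portfolio design: theory vs. practice. In: UAI (1997)
8. Göös, M., Pitassi, T., Watson, T.: Query-to-communication lifting for BPP. In: FOCS (2017). arXiv:1703.07666
9. Karlin, A.R., Manasse, M.S., McGeoch, L.A., Owicki, S.: Competitive randomized algorithms for nonuniform problems. Algorithmica 11, 542–571 (1994)
10. Luby, M., Sinclair, A., Zuckerman, D.: Optimal speedup of Las Vegas algorithms. Inf. Process. Lett. 47, 173–180 (1993)
11. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148–188. Cambridge University Press (1989)
12. Muroga, S.: Threshold Logic and Its Applications. Wiley (1971)
13. Raz, R., McKenzie, P.: Separation of the monotone NC hierarchy. Combinatorica 19, 403–435 (1999)
14. Saettler, A., Laber, E., Cicalese, F.: Trading off worst and expected cost in decision tree problems. Algorithmica (2017). doi:10.1007/s00453-016-0211-2
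15. Sayag, T., Fine, S., Mansour, Y.: Combining multiple heuristics. In: STACS (2006)
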